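# A LOWER BOUND FOR MULTIWAY LOCAL SEARCH IN VECTOR NETWORK SYNCHRONIZATION

Claude

*Autonomous unpublished manuscript*

In network synchronization, each of $n$ nodes receives a value and each arc incurs a loss determined by the difference of its end values. With real values and convex losses, a solution is optimal once no shift of a subset of nodes improves it. We consider vector values of unrestricted dimension, with weighted $\ell_p$ distances as losses, for a fixed $1<p\le2$. A move may split the nodes into $k$ classes and shift each class separately. For all $2\le k\le n^{1/(2\log^* n)}$ we construct solutions that no move improves and that cost $\Omega((\log n)^{1/p})$ times the optimum. This order is exact, and moves with $k=2$ already guarantee it. For fixed $\varepsilon>0$ and $k\le n^{1-\varepsilon}$ the worst ratio is still $\Omega((\log n/\log\log n)^{1/p})$, and for all $2\le k\le n$ it is $O((\log(2n/k))^{1/p})$.

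This paper examines how far the cut optimality condition for network synchronization can be extended. The problem is given by a graph $G=(N,A)$ and a loss function for each arc $(i,j)$. One chooses *potentials* $u_i$, $i\in N$, to minimize the total loss of the *offsets* $u_j-u_i$.

Hassin (1996) proved that, for real potentials, an improving direction can always be replaced by one with only two distinct values. For convex losses, local search over shifts of subsets therefore stops only at a global optimum. He also found experimentally that enlarging the neighborhood, from single nodes to subsets, gives better solutions.

In several applications the potentials are vectors. Examples are the location of facilities that communicate with clients and with one another, and total variation regularization on graphs. The cut pursuit method of Landrieu and Obozinski (2017) solves scalar problems of the latter kind using binary directions. Its vector versions use heuristic finite sets of directions (Raguet and Landrieu 2019). If the losses are $\ell_1$ distances, the coordinates separate and Hassin's theorem applies. For other norms two questions arise. How much is lost by using binary directions? And how much is recovered by allowing directions with $k$ distinct values?

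Bredies et al. (2024) showed, in a continuous setting, that extreme points of vector total variation balls can take more than two values, and even infinitely many. For $k=2$, a bound of $O(\log n)$ on the ratio to the optimum follows from the tree embeddings of Fakcharoenphol et al. (2004). It parallels the flow-cut bound for multicommodity flows (Linial et al. 1995, Aumann and Rabani 1998). For $k=2$ and the Euclidean norm, a flow-cut gap of $\Omega(\sqrt{\log n})$ is implicit in an argument of Kislyakov (1975), as made quantitative by Naor and Schechtman (2007). We know of no earlier lower bound that exceeds $\sqrt{\log n}$ for $p<2$, or that grows with $n$ when $k$ is a power of $n$.

We show that for fixed $1<p\le2$, in unrestricted dimension, the worst ratio has order $(\log n)^{1/p}$. The exponent thus *increases* toward 1 as $p$ approaches 1, although at $p=1$ nothing is lost. Our main result is that enlarging the neighborhood is almost useless. The order of the ratio is unchanged up to $k=n^{1/(2\log^*n)}$, and even $k=n^{0.99}$ gains at most a factor $O((\log\log n)^{1/p})$. The examples are convex location problems, and they apply to every rule for selecting the classes and their shifts.

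We first state the results and relate them to network flows. We then give a short example for binary directions, followed by the main construction and the upper bounds.

## 1. A MATHEMATICAL FORMULATION

Fix $1<p\le 2$ and let $q=p/(p-1)\ge2$. On $\mathbb R^m$ we use the normalized norms and inner product
$$\|y\|_p=\Big(\frac1m\sum_{l=1}^m|y_l|^p\Big)^{1/p},\qquad \langle y,z\rangle=\frac1m\sum_{l=1}^m y_lz_l .$$
The normalization affects no ratio below, and it gives every sign vector norm 1. A norm without a subscript is $\|\cdot\|_p$.

The graph has no loops but may have parallel arcs. Each arc $e=(i,j)$ has a weight $w_e>0$ and a target offset $a_e\in\mathbb R^m$. With $\Delta_eu=u_j-u_i$, the problem is
$$\text{Minimize}\quad F(u)=\sum_{e\in A}w_e\|\Delta_eu-a_e\|,\qquad u:N\to\mathbb R^m. \tag{1}$$

A direction $g:N\to\mathbb R^m$ is *$k$-ary* if it takes at most $k$ distinct values. A solution $u$ is *$k$-optimal* if $F(u+g)\ge F(u)$ for every $k$-ary $g$. Since $F$ depends only on differences, 2-optimality means that no common shift of a subset improves $u$.

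Let $\rho_p(n,k)$ be the least $\rho\ge1$ such that $F(u)\le\rho\min F$ for every $k$-optimal solution of every instance with at most $n$ nodes, in any dimension $m$.

We write $\ln^{(i)}$ for the $i$-fold iterated logarithm, and $\log^*n$ for the least $i$ with $\ln^{(i)}n\le1$.

**Theorem 1.** *Fix $1<p\le2$.*

*(a) If $2\le k\le n^{1/(2\log^*n)}$, then $\rho_p(n,k)=\Theta((\ln n)^{1/p})$.*

*(b) Fix an integer $L\ge1$ and $0<\varepsilon<1$. If $2\le k\le n^{(1-\varepsilon)/L}$, then*
$$\rho_p(n,k)=\Omega\big((\ln n/\ln^{(L+1)}n)^{1/p}\big).$$

*(c) For all $2\le k\le n$, $\rho_p(n,k)=O((\ln(2n/k))^{1/p})$.*

*The lower bounds hold for all sufficiently large $n$. The constants depend only on $p$, and in (b) also on $L$ and $\varepsilon$.*

## 2. NETWORK FLOW

For a direction $g$ and *demands* $b:N\to\mathbb R^m$, define
$$V(g)=\sum_{e\in A}w_e\|\Delta_eg\|,\qquad \langle b,g\rangle=\sum_{i\in N}\langle b_i,g_i\rangle,\qquad b(S)=\sum_{i\in S}b_i .$$

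A *flow of congestion $\alpha$* assigns to each arc a vector $f_e$ with $\|f_e\|_q\le\alpha w_e$, so that the net inflow at each node $i$ is $b_i$. The demands that admit such a flow form a compact convex set with support function $\alpha V$. Hence the flow exists if and only if $\langle b,g\rangle\le\alpha V(g)$ for all $g$.

Call $b$ *$k$-feasible* if
$$\langle b,g\rangle\le V(g)\quad\text{for every $k$-ary } g. \tag{2}$$
Equivalently, whenever the nodes are merged into at most $k$ classes, the contracted network has a flow of congestion 1. For $k=2$ this is the cut condition
$$\|b(S)\|_q\le w(\partial S)\quad\text{for all }S\subseteq N, \tag{3}$$
where $\partial S$ is the set of arcs with exactly one end in $S$.

Let $\gamma_p(n,k)$ be the least $\gamma\ge1$ such that all $k$-feasible demands, on at most $n$ nodes and in any dimension, admit a flow of congestion $\gamma$. It is nonincreasing in $k$.

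**Lemma 1.** *$\rho_p(n,k)\le\gamma_p(n,k)$.*

**Proof.** Let $u$ be $k$-optimal and let $B=\{e:\Delta_eu=a_e\}$. Let $F_1$ be the part of (1) contributed by the arcs outside $B$, and let $V_B$ be the function $V$ of the network $(N,B)$. Then
$$F(u+g)=F_1(u+g)+V_B(g).$$
The norm is differentiable away from 0, so $F_1$ is differentiable at $u$. Write its derivative as $g\mapsto-\langle b,g\rangle$. Applying $k$-optimality to small multiples of $k$-ary directions shows that $b$ is $k$-feasible in $(N,B)$. With $\gamma=\gamma_p(n,k)$, convexity now gives, for every $g$,
$$F(u)=F_1(u)\le F_1(u+g)+\langle b,g\rangle\le F_1(u+g)+\gamma V_B(g)\le\gamma F(u+g).\qquad\blacksquare$$

The next lemma turns demands into instances of (1).

**Lemma 2.** *If $\chi:N\to\{\pm1\}^m$ is $k$-feasible in a network $(N,A)$, where $k\ge2$, then $\rho_p(|N|+1,k)\ge |N|/V(\chi)$.*

**Proof.** Give each arc of $A$ target 0. Add a root $o$ and, for each $x\in N$, an arc $(o,x)$ of weight 1 and target $\chi_x$. Then $F(0)=|N|$. Let $g$ be $k$-ary. After a translation we may assume $g_o=0$. Hölder's inequality gives $\|\chi_x-g_x\|\ge1-\langle\chi_x,g_x\rangle$, so
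$$F(g)\ge|N|-\langle\chi,g\rangle+V(g)\ge F(0).$$
Thus 0 is $k$-optimal. The solution $u_o=0$, $u_x=\chi_x$ costs $V(\chi)$. $\blacksquare$

In this instance each node of $N$ is a facility with one client, located at $\chi_x$, and the arcs of $A$ carry the communication between facilities. The poor solution places all the facilities at the origin.

We shall prove the lower bounds for $\rho_p$ and the upper bounds for $\gamma_p$. By Lemma 1, **Theorem 1 then holds for $\gamma_p$ as well.** In particular, for fixed $2\le q<\infty$ the flow-cut gap with $\ell_q$ capacities is $\Theta((\log n)^{1-1/q})$. For $q=\infty$, in contrast, each coordinate can be routed separately and the gap is 1.

## 3. AN EXAMPLE FOR BINARY DIRECTIONS

**Theorem 2.** *Let $1<p\le2$ and $r=\lceil q\rceil$. For every positive integer $a$, $\rho_p(2^{ra}+1,2)\ge a^{1/p}$.*

**Proof.** Let $d=ra$. Take the cube $N=\{\pm1\}^d$, orient its edges arbitrarily, and give each weight $1/d$. Divide the $d$ indices into $r$ blocks of size $a$. The vector $\chi_x$ has one coordinate, $\prod_{i\in T}x_i$, for each set $T$ containing one index from each block.

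Let $S\subseteq N$, and let $D_i$ be the number of arcs of $\partial S$ in direction $i$. If $i\in T$, two members of $S$ that differ only at $i$ cancel in coordinate $T$ of $\chi(S)$. Hence $|\chi(S)_T|\le D_i$ for each $i\in T$, and so $|\chi(S)_T|^r\le\prod_{i\in T}D_i$. Averaging over $T$ and using the inequality of arithmetic and geometric means,
$$\|\chi(S)\|_q\le\|\chi(S)\|_r\le\prod_{\text{blocks }J}\Big(\frac1a\sum_{i\in J}D_i\Big)^{1/r}\le\frac1d\sum_{i=1}^dD_i=w(\partial S).$$
This is (3).

Along any arc, a fraction $1/a$ of the coordinates of $\chi$ change sign. The total weight is $|N|/2$, so $V(\chi)=|N|a^{-1/p}$. Lemma 2 completes the proof. $\blacksquare$

## 4. THE MAIN CONSTRUCTION

When $k$ is large, a direction can follow $\chi$ exactly on many of the indices. Raising the degree $r$ makes such a direction unprofitable, but it also raises $V(\chi)$.

We resolve this conflict with a product of cubes of rapidly increasing degrees. A class that is spread out in cube $j$ gains only a small fraction $\theta_j$ of the possible amount, because its demands nearly cancel. Classes that are concentrated in cube $j$ together occupy a small part of that cube, and pay for its boundary. The arcs of cube $j+1$ need only offset the reduced gain $\theta_j$. They can therefore be light, which permits an exponentially larger degree in that cube.

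We use the edge isoperimetric inequality (Harper 1964, Hart 1976): a nonempty set $U\subseteq\{\pm1\}^d$ has at least $|U|(d-\log_2|U|)$ boundary edges. It yields the first of the following two standard estimates.

**Lemma 3.** *Let $Q=\{\pm1\}^d$, with edge set $E$.*

*(i) If $\delta>0$, $W\subseteq Q$, $|W|\le2^{(1-2\delta)d}$ and $\varphi:Q\to[0,\infty)$, then*
$$\sum_{x\in W}\varphi_x\le\frac1{\delta d}\sum_{e\in E}|\Delta_e\varphi|+2^{-\delta d}\sum_{x\in Q}\varphi_x .$$

*(ii) If $g:Q\to\mathbb R^m$ has mean $\bar g$, then $\sum_{x\in Q}\|g_x-\bar g\|\le\sum_{e\in E}\|\Delta_eg\|$.*

**Proof.** (i) By integrating over level sets, it suffices to treat the indicator of a set $U$. If $|U|\le2^{(1-\delta)d}$, then $U$ has at least $\delta d|U|$ boundary edges. Otherwise $|U\cap W|\le|W|\le2^{-\delta d}|U|$.

(ii) The left side is at most $2^{-d}\sum_{x,y}\|g_x-g_y\|$. Join $x$ to $y$ by changing the differing indices in increasing order. Each edge lies on $2^d$ of these paths, and the triangle inequality gives the claim. $\blacksquare$

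Fix $0<\delta<1/4$. Choose $\eta\in(0,1/2)$ with binary entropy $\delta/2$, and put $\lambda=1-2\eta$. Two points $\xi,\xi'\in\{\pm1\}^d$ are *close* if $|\sum_i\xi_i\xi'_i|>\lambda d$. The points close to $\xi$ lie in two Hamming balls of radius $\eta d$. If $d\ge2/\delta$, their number is therefore at most $2\cdot2^{\delta d/2}\le2^{\delta d}$.

**Theorem 3.** *Let $1<p\le2$ and $k\ge2$, and let $\delta,\lambda$ be as above. Let $d_1,\dots,d_L\ge2/\delta$ be integers with sum at most an integer $D$, and suppose that $k\le2^{(1-4\delta)d_j}$ for every $j$. Let $r_1,\dots,r_L$ be odd positive integers, and put*
$$\theta_0=1,\qquad\theta_j=\lambda^{r_j/q},\qquad\sigma=\sum_{j=1}^L2^{-\delta d_j/q}.$$
*Then*
$$\frac1{\rho_p(2^D+1,k)}\le\frac1\delta\sum_{j=1}^L\theta_{j-1}\Big(\frac{r_j}{d_j}\Big)^{1/p}+(\theta_L+2\sigma)D. \tag{4}$$

**Proof.** Let $Q_j=\{\pm1\}^{d_j}$. The network is the cube $N=Q_1\times\dots\times Q_L$, with nodes $x=(x^1,\dots,x^L)$. Let $E_j$ be the set of its edges that change $x^j$, and give each of them the weight
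$$w_j=\frac{\theta_{j-1}}{\delta d_j}+\theta_L+2\sigma .$$
The demands are the sign vectors
$$\chi_x=(x^1)^{\otimes r_1}\otimes\dots\otimes(x^L)^{\otimes r_L}.$$
Since $r_1$ is odd, $\chi(N)=0$. Also,
$$\langle\chi_x,\chi_y\rangle=\prod_{j=1}^L\Big(\frac1{d_j}\sum_ix^j_iy^j_i\Big)^{r_j}. \tag{5}$$

An edge of $E_j$ changes at most a fraction $\min\{1,r_j/d_j\}$ of the coordinates of $\chi$, and $|E_j|=|N|d_j/2$. Thus $V(\chi)/|N|$ is at most the right side of (4). By Lemma 2, it remains to show that $\chi$ is $k$-feasible.

Let $g$ be $k$-ary, and partition $N$ into the classes on which $g$ takes its different values.

*The concentrated points are few.* Call $\xi\in Q_j$ *heavy* for a class $S$ if more than $2^{-\delta d_j}|S|$ members $y\in S$ have $y^j$ close to $\xi$. Each $y^j$ is close to at most $2^{\delta d_j}$ points. Counting pairs shows that at most $2^{2\delta d_j}$ points of $Q_j$ are heavy for $S$. Let $W_j\subseteq Q_j$ consist of the points that are heavy for some class. Then
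$$|W_j|\le k\,2^{2\delta d_j}\le2^{(1-2\delta)d_j}. \tag{6}$$

*Elsewhere the demands cancel.* Let $J(x)$ be the largest $j$ with $x^j\notin W_j$, or 0 if there is none. For a class $S$, put $S_j=\{x\in S:J(x)=j\}$.

Suppose that $j\ge1$ and $x\in S_j$. Since $x^j$ is not heavy for $S$, Equation (5) gives $|\langle\chi_x,\chi_y\rangle|\le\lambda^{r_j}$ for all but at most $2^{-\delta d_j}|S|$ members $y$ of $S$. Consequently
$$\|\chi(S_j)\|_2^2\le\lambda^{r_j}|S_j|^2+2^{-\delta d_j}|S_j||S|.$$
Every coordinate of $\chi(S_j)$ has absolute value at most $|S_j|$, and $q\ge2$. Hence
$$\|\chi(S_j)\|_q^q\le|S_j|^{q-2}\|\chi(S_j)\|_2^2\le\lambda^{r_j}|S_j|^q+2^{-\delta d_j}|S|^q,$$
and so $\|\chi(S_j)\|_q\le\theta_j|S_j|+2^{-\delta d_j/q}|S|$. Trivially $\|\chi(S_0)\|_q\le\theta_0|S_0|$. Adding these inequalities,
$$\|\chi(S)\|_q\le\sum_{x\in S}(\theta_{J(x)}+\sigma). \tag{7}$$

*The arcs pay for the gain.* Put $\varphi_x=\|g_x-\bar g\|$ and $V_j=\sum_{e\in E_j}\|\Delta_eg\|$. The function $\varphi$ is constant on each class, and $|\Delta_e\varphi|\le\|\Delta_eg\|$. Since $\chi(N)=0$, Hölder's inequality and (7) give
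$$\langle\chi,g\rangle=\langle\chi,g-\bar g\rangle\le\sum_{x\in N}\varphi_x(\theta_{J(x)}+\sigma).$$
If $J(x)=j-1<L$, then $x^j\in W_j$. Therefore
$$\langle\chi,g\rangle\le\sum_{j=1}^L\theta_{j-1}\sum_{x:\,x^j\in W_j}\varphi_x+(\theta_L+\sigma)\sum_{x\in N}\varphi_x .$$
By (6), Lemma 3(i) applies in each copy of $Q_j$ obtained by fixing the other components. Summing over the copies,
$$\sum_{x:\,x^j\in W_j}\varphi_x\le\frac{V_j}{\delta d_j}+2^{-\delta d_j}\sum_{x\in N}\varphi_x .$$
Now $\sum_j\theta_{j-1}2^{-\delta d_j}\le\sigma$, and Lemma 3(ii), applied to $N$, gives $\sum_x\varphi_x\le\sum_jV_j$. We conclude that
$$\langle\chi,g\rangle\le\sum_{j=1}^L\Big(\frac{\theta_{j-1}}{\delta d_j}+\theta_L+2\sigma\Big)V_j=V(g).\qquad\blacksquare$$

**Proof of the lower bounds in Theorem 1.** Let $D=\lfloor\log_2(n-1)\rfloor$, so that $2^D+1\le n\le 2^{D+1}$. We shall choose $s_1\ge1$ so that the sequence $s_{j+1}=e^{s_j}$ satisfies $s_L\ge\ln D$.

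Let $r_j$ be the least odd positive integer with $\lambda^{r_j/q}\le e^{-2s_j}$. Then $r_j=O(s_j)$, with a constant depending on $p$ and $\delta$. Moreover $\theta_{j-1}\le s_j^{-2}$ for $j\ge2$, and $\theta_L\le D^{-2}$. Whenever Theorem 3 applies, it therefore gives
$$\frac1{\rho_p(n,k)}=O\Big(\Big(\frac{s_1}{d_1}\Big)^{1/p}+\sum_{j=2}^L\frac1{s_j\,d_j^{1/p}}+\frac1D+\sigma D\Big). \tag{8}$$

For (a), take
$$L=\log^*n,\qquad s_1=1,\qquad\delta=\frac1{20},\qquad d_j=\Big\lfloor\Big(\frac3{4L}+\frac{2^{-j}}4\Big)D\Big\rfloor .$$
Then $s_{L+1}\ge n$, so $s_L\ge\ln D$, and $\sum_jd_j\le D$. For large $n$ we have $d_j\ge2/\delta$ and
$$(1-4\delta)d_j\ge\frac{3D}{5L}-1\ge\frac{D+1}{2L}\ge\log_2k .$$
We also have $d_j\ge2^{-j}D/4$ and $\sigma=o(D^{-2})$. The series $\sum_j2^j/s_j$ converges, so (8) is $O(D^{-1/p})$.

For (b), take $\delta=\varepsilon/5$, $d_j=\lfloor D/L\rfloor$ and $s_1=\ln^{(L)}D$, so that $s_L=\ln D$. For large $n$ we have $s_1\ge1$, $d_j\ge 2/\delta$ and
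$$(1-4\delta)d_j\ge(1-\varepsilon)(D+1)/L\ge\log_2k.$$
Again $\sigma=o(D^{-2})$, so (8) is $O((\ln^{(L)}D/D)^{1/p})$. $\blacksquare$

## 5. UPPER BOUNDS

### Binary Directions

We write an arbitrary direction as an integral of real functions multiplied by fixed vectors, and apply the scalar level set argument to each function. The functions are heat kernels. The entropy estimate (10) is of the kind used by Gurel-Gurevich et al. (2026) to bound the localization of electrical flows, and we do not claim that device as new. The last step is the Riesz–Thorin interpolation argument.

**Theorem 4.** *For $1<p\le2$ and $n\ge2$, $\gamma_p(n,2)\le(2\ln n)^{1/p}$.*

**Proof.** Let $b$ satisfy (3). Components can be treated separately, so assume that the network is connected and has at least two nodes. Note that $b(N)=0$.

For a real function $h$ on $N$, put $b(h)=\sum_ih_ib_i$ and $V(h)=\sum_ew_e|\Delta_eh|$. Integrating (3) over the level sets of $h$ gives
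$$\|b(h)\|_q\le V(h). \tag{9}$$

We must bound $\langle b,g\rangle/V(g)$. By continuity and scaling, assume that all the lengths $\ell_e=\|\Delta_eg\|$ are positive and that $\sum_ew_e\ell_e=1$. Define a probability distribution and a bilinear form by
$$\mu_i=\frac12\sum_{e\ni i}w_e\ell_e,\qquad\mathcal E(h,\psi)=\sum_e\frac{w_e}{\ell_e}\,\Delta_eh\,\Delta_e\psi .$$
Let $\Lambda$ be the Laplacian determined by $\sum_i\mu_ih_i(\Lambda\psi)_i=\mathcal E(h,\psi)$. Then $P_t=e^{-t\Lambda}$ is an irreducible Markov semigroup, self-adjoint in $L_2(\mu)$.

For $\omega=(t,z)\in(0,\infty)\times N$, let $h^\omega=P_t(\mathbf 1_z/\mu_z)$. This is a positive, nonconstant probability density with respect to $\mu$. We write $\int d\omega$ for $\int_0^\infty dt\sum_z\mu_z$.

Let $h=h^\omega$. We have $\sum_{e=(i,j)}w_e\ell_e(h_i+h_j)/2=1$. The Cauchy–Schwarz inequality and the inequality between the logarithmic and arithmetic means give
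$$V(h)^2\le\sum_{e=(i,j)}\frac{w_e}{\ell_e}\,\frac{(\Delta_eh)^2}{(h_i+h_j)/2}\le\mathcal E(h,\ln h)=-\frac d{dt}\sum_i\mu_ih_i\ln h_i .$$
The last sum decreases from $\ln(1/\mu_z)$ to 0 as $t$ runs from 0 to $\infty$. Hence
$$\int V(h^\omega)^2\,d\omega\le\sum_z\mu_z\ln(1/\mu_z)\le\ln n. \tag{10}$$

For scalars or vectors $y_e$, $e\in A$, define
$$Ty(\omega)=\sum_ew_e(\Delta_eh^\omega)\,y_e.$$
In every norm, $Ty(\omega)$ is at most $V(h^\omega)$ times the largest norm of a $y_e$.

For real scalars $y_e$, choose $\psi$ such that $\mathcal E(h,\psi)=\sum_ew_e(\Delta_eh)y_e$ for all $h$. Taking $h=\psi$ and using Cauchy–Schwarz gives $\mathcal E(\psi,\psi)\le\sum_ew_e\ell_ey_e^2$. Moreover $Ty(t,z)=(\Lambda P_t\psi)_z$. Expanding in eigenvectors of $\Lambda$, we obtain
$$\int|Ty|^2\,d\omega=\tfrac12\mathcal E(\psi,\psi)\le\tfrac12\sum_ew_e\ell_e|y_e|^2. \tag{11}$$
Applied to the real and imaginary part of each coordinate, this inequality extends to complex vectors with the norm $\|\cdot\|_2$.

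Now take $y_e=\Delta_eg/\ell_e$, so that $\|y_e\|=1$ and $Ty(t,z)=(\Lambda P_tg)_z$. Since $\sum_z\mu_zh^{(t,z)}\psi_z=P_t\psi$ for every $\psi$,
$$2\int h^\omega\,Ty(\omega)\,d\omega=2\int_0^\infty\Lambda P_{2t}g\,dt=g-\sum_i\mu_ig_i .$$
Put $\xi^\omega=b(h^\omega)/V(h^\omega)$. Then $\|\xi^\omega\|_q\le1$ by (9), and
$$\langle b,g\rangle=2\int V(h^\omega)\,\langle\xi^\omega,Ty(\omega)\rangle\,d\omega .$$

For a real vector $v$ and complex $\zeta$, let $v^{[\zeta]}$ have coordinates $\operatorname{sgn}(v_l)|v_l|^\zeta$, with zero coordinates remaining zero. Extend the inner product bilinearly and set
$$\Phi(\zeta)=2\int V(h^\omega)\,\big\langle(\xi^\omega)^{[q(1-\zeta)]},\;T(y^{[p\zeta]})(\omega)\big\rangle\,d\omega .$$
If $\operatorname{Re}\zeta=\alpha\in[1/2,1]$, then
$$\|y_e^{[p\zeta]}\|_{1/\alpha}=1,\qquad \|(\xi^\omega)^{[q(1-\zeta)]}\|_{1/(1-\alpha)}\le1.$$
By Hölder's inequality the integrand is dominated by $V(h^\omega)^2$. So $\Phi$ is continuous on this strip and analytic inside it, and $|\Phi|\le2\ln n$ by (10).

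On the line $\alpha=1/2$, Cauchy–Schwarz with (10) and (11) gives $|\Phi|\le(2\ln n)^{1/2}$. Hadamard's three lines theorem yields
$$\langle b,g\rangle=\Phi(1/p)\le(2\ln n)^{1/p}.\qquad\blacksquare$$

With Lemma 1, this completes the proof of Theorem 1(a). It also proves (c) for $k\le\sqrt n$, since then $\ln n\le2\ln(n/k)$.

### Directions With Many Values

We use the following result of Charikar et al. (1998). For every $a>0$, a finite subset of Euclidean $\mathbb R^\nu$ has a random partition into parts of diameter at most $a$ that separates any $x,y$ with probability $O(\sqrt\nu\,|x-y|/a)$. Here $|\cdot|$ is the usual Euclidean length. Combining it with stable projections, as in the next lemma, follows Lee and Naor (2005), who build on Marcus and Pisier (1984).

**Lemma 4.** *Let $1<p\le2$. For every integer $\nu\ge1$, each finite subset of $\mathbb R^m$ has a random partition with the following properties, where $C_p$ depends only on $p$:*

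*(i) any $x,y$ are separated with probability at most $C_p\nu^{1/p}\|x-y\|$;*

*(ii) if $\|x-y\|\ge1$, they share a part with probability at most $2^{-\nu}$.*

**Proof.** Let $Z$ have characteristic function $e^{-|t|^p}$. Then $\mathbb E|Z|<\infty$, and the density of $Z$ is at most 1. Let $\Pi$ be a $\nu\times m$ matrix of independent copies of $m^{-1/p}Z$. For fixed $v$, the vector $\Pi v$ is distributed as $\|v\|(Z_1,\dots,Z_\nu)$, with independent copies $Z_i$ of $Z$.

If $X_i$ are independent standard normal variables, then
$$\sqrt{2/\pi}\;\mathbb E|(Z_1,\dots,Z_\nu)|=\mathbb E\Big|\sum_iX_iZ_i\Big|=\mathbb E|Z|\cdot\mathbb E\Big(\sum_i|X_i|^p\Big)^{1/p}\le\nu^{1/p}\,\mathbb E|Z| .$$
Apply the Euclidean partition with $a=\sqrt\nu/9$ to the images under $\Pi$. This gives (i).

If $\|v\|\ge1$, the density of $\Pi v$ is at most 1. A ball of radius $a$ has volume at most $(a\sqrt{2\pi e/\nu})^\nu\le2^{-\nu}$. This gives (ii). $\blacksquare$

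**Proof of Theorem 1(c).** The case $k=n$ is trivial, so assume $\sqrt n<k<n$. Put $M=\lceil n/k\rceil$, so that $2\le M\le k$. Let $b$ be $k$-feasible, and let $g$ have value set $Y$, with $|Y|>k$. We write $g$ as a random sum of $k$-ary directions.

For $y\in Y$, let $r(y)$ be the least radius of a closed ball about $y$ that contains at least $M$ points of $Y$. Then $r(y)>0$ and $|r(x)-r(y)|\le\|x-y\|$. Scan these balls in order of increasing radius, keeping a ball if it is disjoint from those already kept. The set $Y_0$ of their centers has at most $n/M\le k$ points, and every $y\in Y$ is within $2r(y)$ of $Y_0$.

Choose $U\in[0,1]$ and $\beta\in[1,2]$ uniformly and independently. Let $R(y)$ be the number of the form $2^{i+U}$, $i\in\mathbb Z$, in $(r(y)/8,\,r(y)/4]$. Given $U$, and independently of $\beta$, partition $\{z/R(y):y,z\in Y\}$ by Lemma 4 with $\nu=\lceil\log_2M\rceil$. Define
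$$\Gamma(y)=\{z\in Y:\ \|z-y\|\le\beta R(y),\ \text{and } z/R(y),\ y/R(y)\text{ share a part}\}.$$
Put $x$ and $y$ in the same *cluster* if $\Gamma(x)=\Gamma(y)$. Since $x\in\Gamma(x)$ for every $x$, the cluster of $y$ is contained in $\Gamma(y)$. It lies within distance $r(y)/2$ of $y$, and so has fewer than $M$ points.

We claim that, with $K=10+8C_p\nu^{1/p}$,
$$\Pr[\Gamma(x)\ne\Gamma(y)]\le K\|x-y\|/r(x). \tag{12}$$
We may assume $\|x-y\|<r(x)/4$. The probability that $R(x)\ne R(y)$ is at most
$$|\log_2(r(x)/r(y))|\le2\|x-y\|/r(x).$$
Condition on a value of $U$ for which $R(x)=R(y)=R$. The points $x/R$ and $y/R$ are separated with probability at most $C_p\nu^{1/p}\|x-y\|/R$.

If they are not separated but $\Gamma(x)\neq\Gamma(y)$, then some $z/R$ lies in their part, with $\beta R$ between $\|z-x\|$ and $\|z-y\|$. Such a $z$ is at distance at least $R$ from one of $x,y$, and at distance at most $2R+\|x-y\|<r(x)$ from $x$. There are thus fewer than $M$ candidates for $z$, and each causes this event with probability at most $M^{-1}\|x-y\|/R$. Since $R>r(x)/8$, (12) follows.

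For each cluster choose a member $y_0$, and a point of $Y_0$ within $2r(y_0)$ of it. Denote this point by $c(y)$ for all members $y$ of the cluster. As $r(y_0)\le3r(y)/2$, we have $\|y-c(y)\|\le4r(y)$.

Put $g^0_i=c(g_i)$. For each cluster $H$, put $g^H_i=g_i-c(g_i)$ if $g_i\in H$, and $g^H_i=0$ otherwise. All these directions are $k$-ary, and their sum is $g$. By (2),
$$\langle b,g\rangle\le V(g^0)+\sum_HV(g^H).$$

Consider an arc $e$ whose ends have values $x$ and $y$. If they are in the same cluster, the arc contributes $w_e\|x-y\|$ to the right side. Otherwise it contributes at most $w_e(\|x-y\|+8r(x)+8r(y))$. Take expectations, using (12) for both orders of $x$ and $y$. This gives
$$\langle b,g\rangle\le(1+16K)V(g).$$
Since $K=O((\ln(2n/k))^{1/p})$, Lemma 1 completes the proof. $\blacksquare$

## 6. SUMMARY

For convex losses on real potentials, two values in a direction are enough to certify optimality. For vector potentials with $\ell_p$ losses, where $1<p\le2$ is fixed and the dimension is unrestricted, they certify a ratio of order $(\log n)^{1/p}$. Directions with $n^{1/(2\log^*n)}$ values certify no better order. Likewise, testing all contractions of that size bounds the congestion of a vector flow no better, in the worst case and up to a constant factor, than testing cuts.

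The examples use a dimension that grows with $n$. They are also degenerate, in the sense that the arcs at a breakpoint contain cycles. This occurs in location problems whenever facilities on a cycle of the communication graph coincide.

The exact order remains open for larger $k$. For $n^{1/(2\log^*n)}<k\le n^{1-\varepsilon}$, our bounds differ by a factor of at most $O((\log\log n)^{1/p})$. For $k=n^{1-o(1)}$ we have given only an upper bound, which shows that the ratio is then $o((\log n)^{1/p})$.

## REFERENCES

AUMANN, Y., AND Y. RABANI. 1998. An $O(\log k)$ Approximate Min-Cut Max-Flow Theorem and Approximation Algorithm. *SIAM J. Comput.* **27**, 291–301.

BREDIES, K., J. A. IGLESIAS, AND D. WALTER. 2024. On Extremal Points for Some Vectorial Total Variation Seminorms. arXiv:2404.12831.

CHARIKAR, M., C. CHEKURI, A. GOEL, S. GUHA, AND S. PLOTKIN. 1998. Approximating a Finite Metric by a Small Number of Tree Metrics. *Proc. 39th FOCS*, 379–388.

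FAKCHAROENPHOL, J., S. RAO, AND K. TALWAR. 2004. A Tight Bound on Approximating Arbitrary Metrics by Tree Metrics. *J. Comput. System Sci.* **69**, 485–497.

GUREL-GUREVICH, O., A. NACHMIAS, AND S. SACHDEVA. 2026. A Tight Bound on Localization of Electrical Flows. Preprint.

HARPER, L. H. 1964. Optimal Assignments of Numbers to Vertices. *J. SIAM* **12**, 131–135.

HART, S. 1976. A Note on the Edges of the $n$-Cube. *Discrete Math.* **14**, 157–163.

HASSIN, R. 1996. A Flow Algorithm for Network Synchronization. *Opns. Res.* **44**, 570–579.

KISLYAKOV, S. V. 1975. Sobolev Imbedding Operators and the Nonisomorphism of Certain Banach Spaces. *Funct. Anal. Appl.* **9**, 290–294.

LANDRIEU, L., AND G. OBOZINSKI. 2017. Cut Pursuit: Fast Algorithms to Learn Piecewise Constant Functions on General Weighted Graphs. *SIAM J. Imaging Sci.* **10**, 1724–1766.

LEE, J. R., AND A. NAOR. 2005. Extending Lipschitz Functions via Random Metric Partitions. *Invent. Math.* **160**, 59–95.

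LINIAL, N., E. LONDON, AND Y. RABINOVICH. 1995. The Geometry of Graphs and Some of Its Algorithmic Applications. *Combinatorica* **15**, 215–245.

MARCUS, M. B., AND G. PISIER. 1984. Characterizations of Almost Surely Continuous $p$-Stable Random Fourier Series and Strongly Stationary Processes. *Acta Math.* **152**, 245–301.

NAOR, A., AND G. SCHECHTMAN. 2007. Planar Earthmover Is Not in $L_1$. *SIAM J. Comput.* **37**, 804–826.

RAGUET, H., AND L. LANDRIEU. 2019. Parallel Cut Pursuit for Minimization of the Graph Total Variation. arXiv:1905.02316.
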